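\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\newcommand{\E}{\mathbb E}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{Blind Linear-Time Decoding on Attractive Frame Noise:\\ A Sparse Reduction to BMS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study binary additive noise that is iid between frames of $n$ bits and attractive (log-supermodular) within a frame. No trellis or geometry is assumed, and neither terminal knows the noise law. For each rate and gap we construct one linear code of length $O(n^2\log n)$ whose encoding and decoding cost per bit does not depend on $n$. It operates within the given gap of capacity on two classes at once. The first consists of ferromagnetic models of bounded arity and bounded average interaction strength, on any graph and with $O(n)$ hidden bits. It includes critical and low-temperature Ising noise. The second consists of all attractive laws whose error count has variance $O(n)$. On every other attractive law, the rate loss is bounded in terms of the jump of the error density under a small bias. The proof replaces posterior contraction by a sparse chain rule: on both classes, and in every order of the bits, conditioning each bit on boundedly many earlier bits gives the entropy to within $\eps n$. Diagonal interleaving then reduces the channel to BMS channels, where spatially coupled codes apply. The constants depend on the gap and the class bound and are very large.
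\end{abstract}

\section{Introduction}

Kasai~\cite{KasaiMarkov} proves a capacity criterion for spatially coupled MacKay--Neal (MN) codes on symmetric Markov noise by comparison with binary-input memoryless symmetric (BMS) channels. His detector relies on a two-state trellis and on contraction of the posterior along that trellis. The noise in question is the ferromagnetic Ising model on a path. On a general graph the trellis is exponentially large, and at low temperature the contraction fails. We show that a third property of this noise, the tendency of errors to attract one another, can take the place of both.

\subsection{Historical background}

Coding for bursty noise has been built around finite-state models~\cite{Gilbert,Elliott} and the BCJR algorithm~\cite{BCJR}. Their information rates can be approached by multistage decoding~\cite{PSS} and by polar codes, with a polynomial gap to capacity~\cite{GNS} or universally~\cite{ShuvalTal}. Reed--Muller codes have recently been treated as well~\cite{PKCR}. Spatial coupling gives universal codes for BMS channels~\cite{KRU} and, for MN codes, does so at fixed degrees~\cite{KasaiBMS}. The efficient decoders for channels with memory in this list all work on the state space of the channel. When the bits of a frame interact along an expander, that space has size $2^{\Omega(n)}$.

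General inference algorithms do not provide an equally cheap substitute. The ferromagnetic Ising model is tractable when all fields have one sign~\cite{JS}. Decoded bits create fields of both signs, and relative approximation is then as hard as counting independent sets in bipartite graphs~\cite{GJ}. Liu and Yin~\cite{LiuYin} recently reached time $\exp(\widetilde O(n^{1/3}))$ for such problems when the weights are given. Greedy methods learn bounded-degree Ising models~\cite{Bresler}, including ferromagnets with hidden spins and consistent fields~\cite{BKM}. Knowing the parameters, however, still leaves the inference problem.

Local formulas for entropy and free energy are known under further hypotheses. Examples are tree-like graphs with a positive field~\cite{DM}, tree-like graphs with strong spatial mixing~\cite{AP}, and the mean-field regime~\cite{JKM}. Truncating the chain rule always bounds entropy from above, which is the basis of the relaxations in~\cite{GlobersonJaakkola,PoulinHastings}. We prove that the truncation is nearly exact for large classes of attractive laws, with no hypothesis on the graph, and turn this into a decoder.

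\subsection{Channel and result}

Write $x\vee y$ and $x\wedge y$ for the coordinatewise maximum and minimum of binary vectors, $|x|$ for Hamming weight, and $[n]=\{1,\ldots,n\}$. A real function $g$ is supermodular if $g(x\vee y)+g(x\wedge y)\geq g(x)+g(y)$.

\begin{definition}[Attractive frame noise]\label{def:channel}
A law $\mu$ on $\{0,1\}^n$ is \emph{attractive} if $\mu(x\vee y)\mu(x\wedge y)\geq\mu(x)\mu(y)$ for all $x,y$. The channel carries $M$ frames of $n$ bits according to
\begin{equation}\label{eq:channel}
 Y^{(j)}=X^{(j)}\oplus E^{(j)},\qquad 1\leq j\leq M,
\end{equation}
where the noise frames $E^{(j)}$ are iid with law $\mu$ and independent of the input. Neither terminal knows $\mu$. There is no feedback or shared randomness.
\end{definition}

Uniform inputs are optimal for this additive channel, so its capacity per bit is
\begin{equation}\label{eq:capacity}
 C(\mu)=1-H(\mu)/n .
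\end{equation}
Each attractive law lies in a one-parameter family of attractive laws, indexed by a bias $s\in\mathbb R$. The family and its error density are
\begin{equation}\label{eq:bias}
 \mu_s(x)\propto\mu(x)e^{s|x|},\qquad \rho(s)=\frac1n\E_{\mu_s}|E|,\qquad
 \rho'(s)=\frac1n\Var_{\mu_s}|E| .
\end{equation}

\begin{definition}[Strength, susceptibility, and loss]\label{def:class}
Let $\beta\geq2$ be an integer and let $\mu$ be attractive.
\begin{itemize}
\item $\mu$ has \emph{strength at most $\beta$} if it is the marginal of a law proportional to $2^{\sum_af_a}$ on at most $\beta n$ bits, where each $f_a$ is a supermodular function of at most $\beta$ bits and $\sum_a\|f_a\|_\infty\leq\beta n$.
\item $\mu$ has \emph{susceptibility at most $\beta$} if $\Var_\mu|E|\leq\beta n$.
\end{itemize}
Put $\Lambda_\beta(\mu)=0$ if at least one of these conditions holds. Otherwise, with $h_2$ the binary entropy function, put
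\begin{equation}\label{eq:loss}
 \Lambda_\beta(\mu)=2h_2\bigl(\min\{\rho(1/\beta)-\rho(0),\ \rho(0)-\rho(-1/\beta)\}\bigr).
\end{equation}
\end{definition}

The strength condition allows any graph and fields of either sign. It covers Ising noise with bounded couplings and fields on graphs of bounded average degree at every fixed positive temperature, including phase coexistence. It also covers mean-field models and Gilbert--Elliott noise whose hidden states form such a model, with crossover probabilities fixed in $(0,1)$.

The susceptibility condition places no limit on arity, couplings, or hidden variables. Since $\int\rho'\leq1$, \emph{every} attractive family $(\mu_s)$ satisfies it outside a set of biases of measure at most $1/\beta$. Further, suppose the error densities of a sequence of families converge pointwise. At each continuity point of the limit, hence at all but countably many biases, the loss \eqref{eq:loss} is arbitrarily small for large $\beta$ and then large $n$.

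\begin{theorem}[Blind capacity criterion]\label{thm:main}
Fix an integer $\beta\geq2$, a rate $R>0$, and a gap $0<\eps\leq1-R$. There is a constant $K=K(\beta,R,\eps)$ with the following property. For all $n\geq2$ and $M\geq Kn\ln n$, there is a binary linear code on $M$ frames, of rate at least $R$, whose deterministic encoder and decoder use at most $K$ operations per transmitted bit. For every message and every attractive law $\mu$ with
\begin{equation}\label{eq:criterion}
 C(\mu)-\Lambda_\beta(\mu)\geq R+\eps,
\end{equation}
its block error probability on the channel \eqref{eq:channel} is at most $e^{-M/(Kn)}$. The code and the decoder do not depend on $\mu$.
\end{theorem}

Operations are counted on a random-access machine with words of $O(\log(nM))$ bits. The theorem rests on a structural statement. For a law $\nu$ of $E=(E_1,\ldots,E_n)$, define
\begin{equation}\label{eq:Hk}
 H_k(v)=\min_{J\subseteq[v-1],\ |J|\leq k}H(E_v\mid E_J),\qquad
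 H^{(k)}(\nu)=\sum_{v=1}^nH_k(v)\geq H(\nu).
\end{equation}
We call the elements of $J$ the parents of $v$. The difference $H^{(k)}(\nu)-H(\nu)$ is the divergence from $\nu$ to the nearest Bayesian network of in-degree at most $k$ in the given order.

\begin{theorem}[Sparse chain rule]\label{thm:sparse}
For every integer $\beta\geq2$ and $0<\eps\leq1$ there is $k=k(\beta,\eps)$ such that, for all $n$ and all attractive laws $\mu$ on $\{0,1\}^n$,
\begin{equation}\label{eq:sparse}
 H^{(k)}(\mu)\leq H(\mu)+\bigl(\eps+\Lambda_\beta(\mu)\bigr)n .
\end{equation}
\end{theorem}

Definition~\ref{def:class} is invariant under permutations, so \eqref{eq:sparse} holds in every order of the bits. The proof gives $k$ doubly exponential in a polynomial of $\beta/\eps$.

\subsection{Proof outline and relation to the Markov argument}

For $k=0$, the quantity $(H^{(k)}-H)/n$ is the entropy correction of~\cite{KasaiMarkov} without helpers. There the decoder recovers this information through the full trellis. Here it does so through $k$ decoded bits per position.

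The argument has three steps. First, Section~\ref{sec:strength} treats bounded strength. We convert the best sparse predictors into a new law whose entropy is nearly $H^{(k)}$ or more, while the mean of $\sum_af_a$ hardly decreases. The Gibbs variational principle then bounds $H^{(k)}$. The tools are Lov\'asz's threshold rounding~\cite{Lovasz} and sequential monotone coupling, which also underlies the transport proof of the four functions theorem~\cite{GRST}.

Second, Section~\ref{sec:susceptibility} treats bounded susceptibility. It adapts Friedgut's junta argument~\cite{Friedgut}, using the encodings of~\cite{BKKKL,GG}. A monotone comparison in the spirit of~\cite{RvH} extends the bound to all attractive laws, with the loss \eqref{eq:loss}.

Third, Sections~\ref{sec:blind} and~\ref{sec:codes} learn the parents greedily, as in~\cite{Bresler}, and decode along diagonals, as in~\cite{Foschini,HU}. Each inner codeword then sees a BMS channel, up to a small mismatch.

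\section{Preliminaries}\label{sec:prelim}

Entropies are in bits, $\TV$ is total variation distance, and $\Leb$ is the uniform law on a unit cube. The inequality $|h_2(a)-h_2(b)|\leq h_2(|a-b|)$ and concavity give, for random $q,q'\in[0,1]$,
\begin{equation}\label{eq:continuity}
 |\E h_2(q)-\E h_2(q')|\leq h_2(\E|q-q'|).
\end{equation}
A channel that reveals a random $q$ and flips its input with probability $q$ is BMS, with capacity $1-\E h_2(q)$. Its likelihood ratios can be computed without knowing the law of $q$.

\paragraph{Coding results used.}
\begin{itemize}
\item[(C1)] For $0<R_1<R_2<1$ and $\eta>0$, there are a binary linear code of rate at least $R_1$, an information set, and an iteration count for which sum-product decoding has average information-bit error at most $\eta$ on every BMS channel of capacity at least $R_2$. Spatially coupled regular LDPC codes have this property~\cite{KRU}. We count ties as errors, so the error is the same for all codewords.
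\item[(C2)] For $\delta>0$ there is $\eta>0$ such that, at all sufficiently large lengths, some binary linear code of rate at least $1-\delta$ corrects a fraction $4\eta$ of arbitrary errors with linear-time encoding and decoding~\cite{Spielman,GI}.
\item[(C3)] For $\lambda>0$ there is $d$ such that every $[n]$ carries a $d$-regular multigraph whose normalized adjacency matrix has norm at most $\lambda$ on vectors of mean zero. A power of a constant-degree expander suffices~\cite{HLW}.
\end{itemize}

When $R_1<3/\ell<R_2$ and $\ell\geq4$, the coupled $(\ell,3,3)$-MN ensembles can supply (C1) instead. One coupling width serves all these channels~\cite[Theorem~1.1]{KasaiBMS}, Dini's theorem gives a common iteration count, and the neighborhood statistics of a graph do not depend on the channel. The actual rate follows from~\cite[Sec.~9]{KasaiBMS}. Our proof does not need this alternative.

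\paragraph{Inequalities used.}
The four functions theorem~\cite{AD} concerns nonnegative functions on a Boolean cube. If $g_1(x)g_2(y)\leq g_3(x\wedge y)g_4(x\vee y)$ for all $x,y$, then $\sum g_1\sum g_2\leq\sum g_3\sum g_4$.

The Lov\'asz extension of a function $g$ on a Boolean cube is
\begin{equation}\label{eq:lovasz}
 \hat g(p)=\int_0^1g\bigl((\one\{p_v\geq\theta\})_v\bigr)\,\mathrm d\theta,
 \qquad |\hat g(p)-\hat g(p')|\leq2\|g\|_\infty\sum_v|p_v-p'_v| .
\end{equation}
It agrees with $g$ on binary vectors and is concave when $g$ is supermodular~\cite{Lovasz}.

Finally, let $g$ be a bounded function of independent fair bits, and let $g^{\leq d}$ be the part of its Walsh expansion of degree at most $d$. Hypercontractivity~\cite[Ch.~9]{ODonnell} gives
\begin{equation}\label{eq:bonami}
 \|g^{\leq d}\|_2^2\leq3^d\|g\|_{4/3}^2 .
\end{equation}
Martingale convergence extends this to countably many bits.

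\begin{lemma}[Monotonicity and covariance decrease]\label{lem:monotone}
Let $E$ have an attractive law $\mu$, and put $c_{uv}=\Cov(E_u,E_v)$.
\begin{itemize}
\item[(i)] Marginalizing, or conditioning on the values of some bits, preserves attractiveness. For $s\geq0$, $v\notin J$, and values $x\leq x'$ of $E_J$ of positive probability,
\begin{equation}\label{eq:monotone}
 \Pr\nolimits_\mu(E_v=1\mid E_J=x)\leq\Pr\nolimits_{\mu_s}(E_v=1\mid E_J=x').
\end{equation}
\item[(ii)] We have $c_{uv}\geq0$. The increment $\E[E_v\mid E_u]-\E E_v$ has mean absolute value $2c_{uv}$ and mean square at least $4c_{uv}^2$.
\item[(iii)] If $\mathcal T$ is the transcript of a decision tree that queries bits of $E$, then $\E\Cov(E_u,E_v\mid\mathcal T)\leq c_{uv}$.
\end{itemize}
\end{lemma}
\begin{proof}
Conditioning restricts the defining inequality to a subcube. For $s\geq0$ we have $\mu(x)\mu_s(y)\leq\mu(x\wedge y)\mu_s(x\vee y)$. The four functions theorem, applied to the coordinates being summed out, transfers this inequality to marginals. The case $s=0$ shows that marginals are attractive. On $J\cup\{v\}$ we obtain $\mu(x,1)\mu_s(x',0)\leq\mu(x,0)\mu_s(x',1)$, which is \eqref{eq:monotone}.

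Taking $s=0$ and $J=\{u\}$ gives $c_{uv}\geq0$. A constant bit reveals nothing. Otherwise the increment in (ii) is $(c_{uv}/c_{uu})(E_u-\E E_u)$, where $\E|E_u-\E E_u|=2c_{uu}$ and $c_{uu}\leq1/4$. Querying a nonconstant bit $w$ gives
\[
 \E\Cov(E_u,E_v\mid E_w)=c_{uv}-c_{uw}c_{vw}/c_{ww}\leq c_{uv}.
\]
Induction on the depth of the tree proves (iii).
\end{proof}

\section{The chain rule at bounded strength}\label{sec:strength}

\subsection{Locally independent innovations}

A bit with conditional probability $q_v$ can be written as $\one\{U_v\leq q_v\}$ with $U_v$ uniform. When $q_v$ uses the whole past, the innovations $U_v$ are independent. When it uses few parents, we can still arrange that every small set of them is nearly independent. Attractiveness is not needed for this step.

\begin{lemma}[Sparse innovations]\label{lem:innovations}
For an integer $D\geq1$ and $0<\gamma,\eps\leq1$ there is $k=k(D,\gamma,\eps)$ with the following property. Let $E$ have any law $\nu$ on $\{0,1\}^n$. On an enlarged probability space there are $q_v,U_v\in[0,1]$ such that
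\begin{equation}\label{eq:innoventropy}
 E_v=\one\{U_v\leq q_v\}\ \text{almost surely},\qquad
 \sum_v\E h_2(q_v)\geq H^{(k)}(\nu)-\eps n/3 .
\end{equation}
Moreover, if $|A|\leq D$, $v\in A$, and $A^-=A\cap[v-1]$, then
\begin{align}
 \TV\bigl(\Law(U_A),\Leb\bigr)&\leq\gamma,\label{eq:indep}\\
 \TV\bigl(\Law(U_{A^-},q_v,U_{A\setminus A^-}),\ \Law(U_{A^-},q_v)\otimes\Leb\bigr)&\leq\gamma.\label{eq:causal}
\end{align}
\end{lemma}
\begin{proof}
Put $\eta=(\gamma/D)^2$, $j_*=\lceil3/(\eps\eta)\rceil$, $k_0=0$, $k_{j+1}=D(k_j+1)$, and $k=k_{j_*}$. The numbers $H^{(k_j)}(\nu)$ are nonincreasing and lie in $[0,n]$. Hence some $j<j_*$ has $H^{(k_j)}-H^{(k_{j+1})}\leq\eps\eta n/3$.

Call $v$ good if $H_{k_j}(v)-H_{k_{j+1}}(v)\leq\eta$, and bad otherwise. At most $\eps n/3$ positions are bad. For good $v$, let $\pi(v)$ attain $H_{k_j}(v)$ and put $q_v=\Pr(E_v=1\mid E_{\pi(v)})$. For bad $v$, put $\pi(v)=\varnothing$ and $q_v=E_v$. With iid uniform variables $\xi_v$ independent of $E$, define
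\[
 U_v=\begin{cases}q_v\xi_v,&E_v=1,\\ q_v+(1-q_v)\xi_v,&E_v=0.\end{cases}
\]
This gives \eqref{eq:innoventropy}, because each bad position loses at most one bit and $H^{(k_j)}\geq H^{(k)}$.

Fix $A$ and $u\in A$. If $u$ is bad, then $U_u=\xi_u$ is uniform and independent of $E$ and of all other innovations. If $u$ is good, put
\[
 B=\pi(u)\cup\bigcup_{w\in A,\ w<u}\bigl(\pi(w)\cup\{w\}\bigr)\subseteq[u-1],
 \qquad |B|\leq k_{j+1}.
\]
The variables $E_B$ and $\xi_{[u-1]}$ determine $q_u$ and all $(q_w,U_w)$ with $w\in A$, $w<u$. Given these variables, $U_u$ is uniform on $[0,q_u]$ with probability $q'=\Pr(E_u=1\mid E_B)$, and uniform on $[q_u,1]$ otherwise. Its conditional distance from $\Leb$ is therefore $|q'-q_u|$. Goodness gives $I(E_u;E_B\mid E_{\pi(u)})\leq\eta$, so Pinsker's inequality gives $\E|q'-q_u|\leq\sqrt\eta=\gamma/D$.

Now replace the innovations in $A$ by fresh uniform variables, one at a time, starting from the largest index. Each replacement changes the joint law by at most $\gamma/D$. Replacing all of them proves \eqref{eq:indep}. Keeping $q_v$ in the joint law and stopping after index $v$ proves \eqref{eq:causal}.
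\end{proof}

\subsection{Rounding with a common threshold}

\begin{theorem}[Rounding inequality]\label{thm:rounding}
For every integer $\beta\geq2$ and $0<\eps\leq1$ there is $k=k(\beta,\eps)$ with the following property. Let $f=\sum_af_a$ on $\{0,1\}^n$, where each $f_a$ is a supermodular function of a set $\partial a$ of at most $\beta$ bits and $\sum_a\|f_a\|_\infty\leq\beta n$. Then every law $\nu$, attractive or not, satisfies
\begin{equation}\label{eq:rounding}
 H^{(k)}(\nu)+\E_\nu f\leq\log_2\sum_x2^{f(x)}+\eps n .
\end{equation}
\end{theorem}
\begin{proof}
Put $T=\lceil9\beta^4/\eps^2\rceil$, $D=\beta^T$, and $\gamma=\eps/(21\beta^2)$. Take $k,q_v,U_v$ from Lemma~\ref{lem:innovations}.

We first choose, for each bit, a small set of innovations to which the sets of its neighbors add little. Let
\[
 \Phi_v(A)=\Var\E[E_v\mid U_A]\in[0,1/4],\qquad
 w_v=\sum_{a:\,v\in\partial a}\|f_a\|_\infty,\qquad \sum_vw_v\leq\beta^2n .
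\]
Start from $A_0(v)=\{v\}$ and write $A_j(a)=\bigcup_{u\in\partial a}A_j(u)$. Among the sets $A_j(a)$ with $v\in\partial a$, let $A_{j+1}(v)$ be one that maximizes $\Phi_v$. If there is no such factor, leave the set unchanged. The sets increase with $j$, and $|A_j(v)|\leq\beta^j$.

The gains $g_v=\Phi_v(A_{j+1}(v))-\Phi_v(A_j(v))$ are nonnegative and telescope in $j$. Thus some $j<T$ has $\sum_vw_vg_v\leq\beta^2n/(4T)$. Fix this $j$ and drop it from the notation. Every $A(v)$ and $A(a)$ has at most $D$ elements. Orthogonality of martingale increments and Cauchy--Schwarz give, for $v\in\partial a$,
\begin{equation}\label{eq:gain}
 \E\bigl|\E[E_v\mid U_{A(a)}]-\E[E_v\mid U_{A(v)}]\bigr|\leq\sqrt{g_v},
 \qquad \sum_vw_v\sqrt{g_v}\leq\frac{\beta^2n}{2\sqrt T}.
\end{equation}

Next we make these estimates causal. Put $A^-(v)=A(v)\cap[v-1]$. Let $\kappa_v(\cdot\mid\cdot)$ be an everywhere-defined version of the conditional law of $q_v$ given $U_{A^-(v)}$. For $y\in[0,1]^n$ set
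\[
 p_v(y)=\kappa_v\bigl([y_v,1]\mid y_{A^-(v)}\bigr).
\]
This function depends only on the coordinates in $A(v)\cap[v]$. Take any function $\psi$ of $U_{A(v)}$ with values in $[-1,1]$. The variable $\psi\cdot(\one\{U_v\leq q_v\}-p_v(U))$ lies in $[-1,1]$, and it has mean zero under the product law in \eqref{eq:causal}. Its true mean is therefore at most $2\gamma$. Optimizing over $\psi$ gives
\begin{equation}\label{eq:pv}
 \E\bigl|\E[E_v\mid U_{A(v)}]-p_v(U)\bigr|\leq2\gamma .
\end{equation}

Let $\theta,\widetilde U_1,\ldots,\widetilde U_n$ be exactly independent uniform variables, and define
\begin{equation}\label{eq:rounded}
 \widetilde E_v=\one\{p_v(\widetilde U)\geq\theta\}.
\end{equation}
We bound the entropy of $\widetilde E$ and the mean of $f(\widetilde E)$ from below.

For the entropy, observe that $(\theta,\widetilde U_{[v-1]})$ determines $\widetilde E_{[v-1]}$. Given these variables, $\widetilde E_v$ equals one with probability
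\[
 \widetilde q_v=\Leb\bigl\{z\in[0,1]:\kappa_v([z,1]\mid\widetilde U_{A^-(v)})\geq\theta\bigr\}.
\]
This is the upper $\theta$-quantile of $\kappa_v(\cdot\mid\widetilde U_{A^-(v)})$. Since $\theta$ is uniform, $\widetilde q_v$ has exactly that conditional law given $\widetilde U$. By \eqref{eq:indep}, $\E h_2(\widetilde q_v)\geq\E h_2(q_v)-\gamma$. The chain rule and \eqref{eq:innoventropy} now give
\begin{equation}\label{eq:newentropy}
 H(\widetilde E)\geq\sum_vH(\widetilde E_v\mid\theta,\widetilde U_{[v-1]})
 =\sum_v\E h_2(\widetilde q_v)\geq H^{(k)}(\nu)-(\eps/3+\gamma)n .
\end{equation}

For the mean, integrate first over the common threshold. By \eqref{eq:lovasz}, $\E f_a(\widetilde E)=\E\hat f_a(p(\widetilde U))$. The integrand depends only on the coordinates in $A(a)$. Apply \eqref{eq:indep}, and then the Lipschitz bound in \eqref{eq:lovasz} with \eqref{eq:gain} and \eqref{eq:pv}:
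\begin{align*}
 \E f_a(\widetilde E)&\geq\E\hat f_a(p(U))-2\gamma\|f_a\|_\infty\\
 &\geq\E\hat f_a\bigl(\E[E_{\partial a}\mid U_{A(a)}]\bigr)
   -2\|f_a\|_\infty\Bigl(\gamma+\sum_{v\in\partial a}(2\gamma+\sqrt{g_v})\Bigr).
\end{align*}
By concavity of $\hat f_a$ and Jensen's inequality, the first term on the last line is at least $\E f_a(E)$. This is the only use of supermodularity. Summing over $a$ yields
\begin{equation}\label{eq:newenergy}
 \E f(\widetilde E)\geq\E_\nu f-6\beta^2\gamma n-\beta^2n/\sqrt T .
\end{equation}
The Gibbs variational principle gives $H(\widetilde E)+\E f(\widetilde E)\leq\log_2\sum_x2^{f(x)}$. The errors in \eqref{eq:newentropy} and \eqref{eq:newenergy} total at most $(\eps/3+7\beta^2\gamma+\beta^2/\sqrt T)n\leq\eps n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse} at bounded strength]
Let $\nu\propto2^f$ be the law on $n'\leq\beta n$ bits in Definition~\ref{def:class}, with the hidden bits placed last. For this law, $H(\nu)+\E_\nu f=\log_2\sum_x2^{f(x)}$. Theorem~\ref{thm:rounding}, with accuracy $\eps/\beta$, gives
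\[
 \sum_{v=1}^{n'}\bigl[H_k(v)-H(E_v\mid E_{[v-1]})\bigr]\leq\eps n .
\]
Every summand is nonnegative, and the first $n$ of them add up to $H^{(k)}(\mu)-H(\mu)$.
\end{proof}

\section{The chain rule at bounded susceptibility}\label{sec:susceptibility}

Here the law need not have a local energy function. The Markov argument bounds the summed posterior influences uniformly over all helpers~\cite[Sec.~4]{KasaiMarkov}. By Lemma~\ref{lem:monotone}(iii), summed \emph{prior} covariances control their posterior counterparts on average. The next lemma makes this weaker control sufficient.

\begin{lemma}[Weakly correlated bits predict little]\label{lem:weak}
Let $0<\sigma\leq1/2$. Let $E$ be attractive, with the conditional probability of each bit, given any other bits, in $[\sigma,1-\sigma]$. Let $v\notin P$, suppose $c_{uv}\leq\delta$ for all $u\in P$, and put $\chi=\sum_{u\in P}c_{uv}$. For every integer $d\geq1$,
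\begin{equation}\label{eq:weak}
 \Var\E[E_v\mid E_P]\leq\frac{2\chi}{\sigma}\Bigl(\frac1d+3^d\sqrt{\delta/\sigma}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $E_{<u}=E_{P\cap[u-1]}$. Generate $E_P$ in increasing order from iid uniform variables by $E_u=\one\{U_u\leq\Pr(E_u=1\mid E_{<u})\}$. Regard $g=\E[E_v\mid E_P]$ as a function of these variables.

With all variables except $U_u$ fixed, $g$ depends on $U_u$ only through $E_u$. Let $G_u$ be its value at $E_u=1$ minus its value at $E_u=0$. By \eqref{eq:monotone}, raising $E_u$ can only raise the later bits and $g$, so $0\leq G_u\leq1$. Averaging first over the later variables and then using Lemma~\ref{lem:monotone}(iii),
\[
 \E G_u=\E\,\frac{\Cov(E_u,E_v\mid E_{<u})}{\Var(E_u\mid E_{<u})}\leq\frac{2c_{uv}}{\sigma}.
\]

The binary digits of the $U_u$ are independent fair bits. Let $\partial_{u,i}g$ be half the difference between the values of $g$ at the two settings of digit $i\geq1$ of $U_u$. Flipping that digit crosses a fixed threshold with probability at most $2^{1-i}$. Hence $I_{u,i}:=\|\partial_{u,i}g\|_1\leq2^{-i}\E G_u$, so
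\[
 \sum_{u,i}I_{u,i}\leq2\chi/\sigma,\qquad \sup_{u,i}I_{u,i}\leq\delta/\sigma .
\]
Since $|\partial_{u,i}g|\leq1$, we have $\|\partial_{u,i}g\|_2^2\leq I_{u,i}$ and $\|\partial_{u,i}g\|_{4/3}^2\leq I_{u,i}^{3/2}$.

A Walsh coefficient of degree $j$ appears in exactly $j$ of these derivatives. The squared coefficients of degree above $d$ therefore sum to at most $d^{-1}\sum I_{u,i}$. Those of degrees $1,\ldots,d$ sum to at most $\sum\|(\partial_{u,i}g)^{\leq d}\|_2^2$, which is at most $3^d\sum I_{u,i}^{3/2}$ by \eqref{eq:bonami}. Adding the two bounds gives \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse} at bounded susceptibility]
Choose $\sigma\in(0,1/2)$ with $h_2(\sigma)=\eps/2$, and put
\[
 d=\lceil18\beta/(\sigma^2\eps)\rceil,\qquad \delta=\sigma/(d^29^d),\qquad
 D=\lceil d/\delta^2\rceil,\qquad k=2^D .
\]
Obtain $F$ from $E\sim\mu$ by flipping each bit independently with probability $\sigma$, and call its law $\mu'$. The pair $(E,F)$ is attractive, and hence so is $F$. The conditional probabilities of $F$ lie in $[\sigma,1-\sigma]$. For $v\notin J$ we have $H(E_v\mid E_J)\leq H(F_v\mid E_J)\leq H(F_v\mid F_J)$. Thus
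\begin{equation}\label{eq:smoothing}
 H^{(k)}(\mu)\leq H^{(k)}(\mu'),\qquad H(\mu')\leq H(\mu)+\eps n/2 .
\end{equation}
The flips multiply covariances of distinct bits by $(1-2\sigma)^2$. The numbers $\chi_v=\sum_{u<v}\Cov(F_u,F_v)$ therefore satisfy $\sum_v\chi_v\leq\beta n/2$.

Fix $v$ and build a decision tree as follows. While some bit $F_u$, $u<v$, has conditional covariance greater than $\delta$ with $F_v$, query the first such bit. Stop after $D$ queries in any case. Let $\mathcal T$ be the transcript, and put $q=\E[F_v\mid F_{[v-1]}]$ and $q_{\mathcal T}=\E[F_v\mid\mathcal T]$.

By Lemma~\ref{lem:monotone}(ii), each query changes the conditional mean of $F_v$ by at least $4\delta^2$ in mean square. The total variance is at most $1/4$, so the expected number of queries is at most $1/(16\delta^2)$. Depth $D$ is thus reached with probability at most $1/(16d)$.

At every other leaf, Lemma~\ref{lem:weak} applies to the conditional law of the unqueried bits. By Lemma~\ref{lem:monotone}(iii), the covariance sum at a leaf has mean at most $\chi_v$. Since $3^d\sqrt{\delta/\sigma}=1/d$, we obtain
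\[
 \E(q-q_{\mathcal T})^2\leq\frac{4\chi_v}{\sigma d}+\frac1{16d}.
\]
The right side has average at most $3\beta/(\sigma d)$ over $v$.

The whole tree mentions fewer than $k$ positions, and their values determine $\mathcal T$. Bounding binary divergence by $\chi^2$-divergence gives
\[
 H_k(v)-H(F_v\mid F_{[v-1]})\leq H(F_v\mid\mathcal T)-H(F_v\mid F_{[v-1]})
 \leq\frac{\E(q-q_{\mathcal T})^2}{\sigma(1-\sigma)\ln2}\leq\frac3\sigma\E(q-q_{\mathcal T})^2,
\]
where $H_k(v)$ refers to $\mu'$. Summing, $H^{(k)}(\mu')-H(\mu')\leq9\beta n/(\sigma^2d)\leq\eps n/2$. Together with \eqref{eq:smoothing}, this proves \eqref{eq:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse} in the remaining case]
Let $\Delta\leq1/2$ be the minimum in \eqref{eq:loss}. Apply the mean value theorem on the interval of length $1/\beta$ that attains it. This gives a bias $s$ with $\rho'(s)\leq\beta$ and $|\rho(s)-\rho(0)|\leq\Delta$. By \eqref{eq:bias}, $\mu_s$ has susceptibility at most $\beta$, so $H^{(k)}(\mu_s)\leq H(\mu_s)+\eps n$.

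Suppose $s\geq0$; otherwise exchange the two laws in the following comparison. Generate $E\sim\mu$ and $E'\sim\mu_s$ sequentially from the same uniform variables. By \eqref{eq:monotone}, $E\leq E'$, and for every $J\not\ni v$,
\[
 \E[E_v\mid E_J]\leq\E[E'_v\mid E'_J].
\]
The mean absolute difference of the two sides is therefore $\lambda_v=\E E'_v-\E E_v$, whatever $J$ is. By \eqref{eq:continuity}, the corresponding conditional entropies differ by at most $h_2(\lambda_v)$. Concavity gives $\sum_vh_2(\lambda_v)\leq nh_2(\Delta)$.

Use this comparison once for the optimal parents under $\mu_s$ and once for $J=[v-1]$. The result is $H^{(k)}(\mu)\leq H(\mu)+(\eps+2h_2(\Delta))n$. The larger of the values of $k$ from the two preceding proofs serves all three cases.
\end{proof}

\section{The blind BMS reduction}\label{sec:blind}

Theorem~\ref{thm:sparse} shows that good parents exist. Attractiveness also lets the receiver find parents one at a time.

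\begin{lemma}[Learned detector]\label{lem:learn}
For an integer $k\geq1$ and $0<\delta,\omega\leq1/2$, there are a constant $K_1$, a finite set $\mathcal Q\subset[0,1]$, and an algorithm with the following property. From $m$ iid frames of an attractive law $\mu$ on $\{0,1\}^n$, $n\geq2$, it computes sets $J_i\subseteq[i-1]$ of size at most $K_1$ and tables $\hat q_i:\{0,1\}^{J_i}\to\mathcal Q$. It uses at most $K_1n^2m$ operations. Except with probability $n^{K_1}e^{-m/K_1}$, a fresh frame $E\sim\mu$ satisfies
\begin{equation}\label{eq:learned}
 \sum_iH(E_i\mid E_{J_i})\leq H^{(k)}(\mu)+\delta n,\qquad
 \max_i\E\bigl|\hat q_i(E_{J_i})-\E[E_i\mid E_{J_i}]\bigr|\leq\omega .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\zeta>0$ with $k\sqrt\zeta\leq1/2$ and $h_2(k\sqrt\zeta)\leq\delta$, and put $k'=\lceil4/\zeta\rceil$. For each $i$, start from $J=\varnothing$. While $|J|<k'$ and some $u<i$ has empirical information $I(E_i;E_u\mid E_J)>\zeta/2$, add $u$ to $J$. Constant numerical precision suffices. Call the final set $J_i$. Let $\hat q_i$ be the empirical conditional frequency of $E_i=1$, rounded to a grid of mesh at most $\omega/2$, with an arbitrary value on unseen patterns. The cost is $O(n^2m)$.

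There are at most $(2n+1)^{k'+2}$ events that specify the values of at most $k'+2$ bits. By Hoeffding's inequality, all their frequencies are accurate to within $\alpha$, except with probability $2(2n+1)^{k'+2}e^{-2\alpha^2m}$. Choose the constant $\alpha$ so that $2^{k'+1}\alpha\leq\omega/2$ and, on this event, every computed information is accurate to within $\zeta/4$.

Work on this event. Before rounding, each pattern of $E_{J_i}$ contributes at most $2\alpha$ to the expectation in \eqref{eq:learned}. This proves the second bound.

Each addition lowers the true entropy $H(E_i\mid E_J)$ by more than $\zeta/4$, so the loop ends with $|J_i|<k'$. Consequently $I(E_i;E_u\mid E_{J_i})\leq\zeta$ for all $u<i$. For two bits, the distance between the joint law and the product of the marginals is twice the absolute covariance. Pinsker's inequality thus gives $2\,\E\Cov(E_i,E_u\mid E_{J_i})\leq\sqrt\zeta$.

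Let $\pi$ attain $H_k(i)$, and reveal its bits one at a time after $E_{J_i}$. Parts (ii) and (iii) of Lemma~\ref{lem:monotone} give
\[
 \E\bigl|\E[E_i\mid E_{J_i\cup\pi}]-\E[E_i\mid E_{J_i}]\bigr|
 \leq2\sum_{u\in\pi}\E\Cov(E_i,E_u\mid E_{J_i})\leq k\sqrt\zeta .
\]
By \eqref{eq:continuity}, $H(E_i\mid E_{J_i})\leq H(E_i\mid E_{J_i\cup\pi})+\delta\leq H_k(i)+\delta$. Summing proves the first bound.
\end{proof}

Fix sets and tables satisfying \eqref{eq:learned}. Let $c_i$ be the BMS channel that reveals $\hat q_i(E_{J_i})$ and flips its input with exactly that probability. Its flip can be coupled with the true noise bit $E_i$ so that they differ with probability at most $\omega$. By \eqref{eq:continuity} and \eqref{eq:learned}, the capacities of these channels satisfy
\begin{equation}\label{eq:bms}
 \frac1n\sum_iC(c_i)\geq1-\frac{H^{(k)}(\mu)}n-\delta-h_2(\omega).
\end{equation}

\section{Finite codes and actual rate}\label{sec:codes}

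The individual capacities in \eqref{eq:bms} are unknown to the transmitter. The code must average over positions while decoding each frame in increasing order.

\begin{proof}[Proof of the blind capacity criterion, Theorem~\ref{thm:main}]
Put $\delta=\eps/9$ and choose the following objects in order. None of the constants depends on $n$, $M$, or $\mu$.
\begin{itemize}
\item Take $\eta$ and outer codes of rate at least $1-\delta$ from (C2).
\item Take an inner code from (C1) with $R_1=R+4\delta$, $R_2=R+5\delta$, and error $\eta$. Let $N$ be its length.
\item Take a $d$-regular multigraph on $[n]$ from (C3) with $\lambda=\delta\sqrt\eta$.
\item Take $0<\omega\leq1/2$ with $N\omega\leq\eta$ and $h_2(\omega)\leq\delta$.
\item Take $k=k(\beta,\delta)$ from Theorem~\ref{thm:sparse}, and $K_1$ from Lemma~\ref{lem:learn}.
\end{itemize}
Put
\[
 L=\lceil n/\delta\rceil,\qquad b=\Bigl\lfloor\frac{M}{(L+n)Nd^N}\Bigr\rfloor,\qquad
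 m=Nd^Nb,\qquad B=nd^Nb .
\]
For large $K$, we have $b\geq1/\delta$ and $m=\Theta(M/n)$, and the outer codes needed below exist.

A \emph{diagonal} consists of $B$ inner codewords whose information bits together form one outer codeword. For each $v\in[n]$ and $\tau\in[d]^N$, give $b$ of these inner codewords the label $(v,\tau)$. Assign bit $l$ of such a codeword to the frame position that is the $\tau_l$-th neighbor of $v$. By regularity, each position $i\in[n]$ receives exactly $m$ bits of the diagonal.

Form groups $0,1,\ldots,L+n-1$ of $m$ frames each, and send $L$ diagonals. The $m$ bits of diagonal $t\in[L]$ assigned to position $i$ occupy position $i$ in the $m$ frames of group $t+n-i$. All remaining bits, including the whole of group $0$, are zero. The code is linear, and its actual rate is at least
\[
 (1-\delta)(R+4\delta)\frac{L}{L+n}\,\frac{b}{b+1}\geq(1-\delta)^3(R+4\delta)\geq R .
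\]
The placement has two properties. All bits of one diagonal lie in different frames. In a frame where diagonal $t$ occupies position $i$, every earlier position carries a known zero or a bit of an earlier diagonal.

The receiver observes pure noise in group $0$ and applies Lemma~\ref{lem:learn} to it. It then treats the diagonals in increasing order. For a bit at position $i$, it subtracts the bits already decoded in that frame to obtain $E_{J_i}$, and looks up $\hat q_i(E_{J_i})$. It runs the inner decoders with these crossover probabilities, decodes the outer code, and re-encodes the diagonal.

Since $\mathcal Q$ is finite, the inner decoder is a fixed function on a finite set; define it arbitrarily on contradictory inputs. Training costs $K_1n^2m\leq K_1nM$ operations. Every other step has constant cost per bit, as does encoding.

Now let $\mu$ satisfy \eqref{eq:criterion}, fix the message, and condition on a training outcome satisfying \eqref{eq:learned}. The other groups are independent of this outcome. Theorem~\ref{thm:sparse} and \eqref{eq:bms} give
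\[
 \frac1n\sum_iC(c_i)\geq C(\mu)-\Lambda_\beta(\mu)-3\delta\geq R+6\delta .
\]
Let $\bar c_v$ be the uniform mixture of the channels $c_i$ over the $d$ neighbors of $v$. Its capacity is the average of theirs. By (C3) and Chebyshev's inequality, $C(\bar c_v)\geq R+5\delta$ for all but a fraction $\lambda^2/\delta^2=\eta$ of the vertices $v$.

Consider one diagonal, and supply its detector with the true earlier noise bits. Replace each of its noise bits by the coupled flip of $c_i$. This affects a given inner codeword with probability at most $N\omega\leq\eta$. After the replacement, averaging over $\tau$ makes the $N$ bits of a codeword with label $(v,\tau)$ pass through independent uses of $\bar c_v$. By (C1), the average information-bit error is then at most $\eta$ for each nonexceptional $v$.

With the true noise, the expected fraction of wrong information bits in the diagonal is therefore at most $3\eta$. The $B$ inner codewords occupy disjoint sets of frames, so their error fractions are independent. By Hoeffding's inequality, the overall fraction exceeds $4\eta$ with probability at most $e^{-2\eta^2B}$. Otherwise the outer decoder succeeds.

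Up to and including its first failure, the actual decoder uses the true earlier noise bits. Its block error probability is thus at most
\[
 n^{K_1}e^{-m/K_1}+Le^{-2\eta^2B}.
\]
Here $m=\Theta(M/n)$, $B\geq m/N$, $L=O(n)$, and $M/n\geq K\ln n$. For sufficiently large $K$, the sum is at most $e^{-M/(Kn)}$.
\end{proof}

\section{Conclusion and extensions}\label{sec:extensions}

For attractive noise of bounded strength or bounded susceptibility, a learned table on boundedly many decoded bits can replace the BCJR detector at an arbitrarily small cost in rate. The same tables have a statistical use. After their entries are moved slightly away from $0$ and $1$, they define a Bayesian network within divergence $\eps n$ of $\mu$. On these two classes, such a network is therefore learned with high probability from $O(\log n)$ samples in time $O(n^2\log n)$.

Attractiveness cannot be dropped from Theorem~\ref{thm:sparse}. For fixed $k\geq1$, let $E$ be uniform on a dual BCH code in which any $k+1$ bits are independent and fair. Then $\Var|E|=n/4$ and $H^{(k)}=n$, while the entropy is $O(k\log n)$. The rounding inequality is nevertheless stable under model error. If $\mu\propto2^f$ with $f$ as in Theorem~\ref{thm:rounding}, then \eqref{eq:rounding} states that every law $\nu$ satisfies $H^{(k)}(\nu)\leq H(\nu)+D(\nu\|\mu)+\eps n$.

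Three limitations remain. First, we have not shown that $\Lambda_\beta$ can be removed for all attractive laws. The open case is a law of unbounded strength whose error density jumps on both sides of the given bias. Second, the frames are independent and the code is concatenated. Theorem~\ref{thm:main} covers symmetric Markov noise restarted in each frame, but it does not imply the statement of~\cite{KasaiMarkov} about a single coupled MN chain under continuously running noise. Third, our bound on the number of parents is doubly exponential, and the constants give no guidance at practical lengths. We do not know whether polynomially many parents in $\beta/\eps$ suffice.

\end{document}
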